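\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{algo}[thm]{Algorithm}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\tA}{\tilde A}
\newcommand{\ri}{\mathsf i}
\newcommand{\rj}{\mathsf j}
\newcommand{\cV}{\mathcal V}
\newcommand{\cM}{\mathcal M}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\rc}{\mathrm{rc}}
\newcommand{\oP}{o_{\mathbb P}}

\title{The price of backtracking: a sharp threshold for two weak communities\\ in two-dimensional spectral DeepWalk and node2vec}
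\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spectral versions of DeepWalk and node2vec cluster the leading eigenvectors of the entrywise logarithm of a random-walk co-occurrence matrix. Barot, Bhamidi and Dhara gave sufficient conditions for these methods to recover communities, and their condition for DeepWalk is polynomially stronger than the one for nearly non-backtracking node2vec. We determine where the methods actually fail as the communities become weak.

We consider two equal communities with edge probabilities $(1\pm\theta)d/n$ and the two-dimensional embedding, with one fixed co-occurrence length $t\ge3$, infinitely many walks, in-out parameter one and more than one negative sample. For $d=n^{\delta+o(1)}$ with $1/t<\delta<2/(t+2)$, the error of $k$-means drops from $1/2$ to $0$ at $|\theta|^t=|\kappa|\,n/(2d^{t+1})$, where $\kappa$ is explicit and bounded. This scale is polynomially above the information-theoretic one. The cause is an eigenvector, created by the logarithm, that records the degrees. Backtracking enters only through $\kappa$, and raises the critical value of $|\theta|$ by a factor smaller than $4$. For every $t\ge5$ there are parameters at which non-backtracking node2vec succeeds and DeepWalk fails, and others at which the opposite happens.
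\end{abstract}

\section{Introduction}

DeepWalk \cite{PAS} and node2vec \cite{GL} place the nodes of a network in a Euclidean space by running random walks and recording which pairs of nodes are visited close together in time. Following Levy and Goldberg \cite{LG} and Qiu et al.\ \cite{Qiu}, they are often studied in spectral form. One takes logarithms of the normalized co-occurrence frequencies and keeps the leading eigenvectors of the resulting matrix. Communities are then estimated by $k$-means.

Barot, Bhamidi and Dhara \cite{BBD} analyzed this procedure on stochastic block models whose edge probabilities stay in fixed ratios. Let $n$ be the number of nodes, $d$ the average degree and $t\ge3$ the co-occurrence length. They obtain almost exact recovery for DeepWalk when $d^{\lceil t/2\rceil}/n$ exceeds a power of $\log n$, and for node2vec with a nearly non-backtracking walk as soon as $d^t/n$ does. Both conditions are only shown to be sufficient. Their negative result, for $d^t\ll n$, concerns a Frobenius distance and does not bound the classification error. This leaves the following question.
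\begin{quote}
\emph{In the range $d^t\gg n$, how faint can the communities be before these algorithms lose them, and how much of the answer is due to backtracking?}
\end{quote}
We study it for the algorithm of \cite{BBD} and two equal communities with edge probabilities $(1\pm\theta)d/n$. The embedding is thus two-dimensional. We use a single co-occurrence length $t$, a backtracking weight in $[0,1]$, in-out parameter one and more than one negative sample, and we let $d=n^{\delta+o(1)}$ with $1/t<\delta<1$.
\begin{enumerate}
\item[(R1)] If $\delta<2/(t+2)$, there is a sharp threshold at $|\theta|^td^{t+1}/n=|\kappa_n|/2$, with $\kappa_n$ given by \eqref{eq:kappa}. Above it, almost all nodes are classified correctly. Below it, the $k$-means partition is asymptotically no better than a guess (Theorem~\ref{thm:sharp}).
\item[(R2)] If $\delta\ge2/(t+2)$, both algorithms succeed whenever $d\theta^2$ grows as a power of $n$ (Theorem~\ref{thm:dense}).
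\item[(R3)] In (R1), $\kappa_n\to1$ for non-backtracking node2vec, while $|\kappa_n|<4^t$ for DeepWalk. So backtracking costs less than a factor $4$ in $|\theta|$, and no smaller constant works for all $t$. For $t\ge5$ each algorithm beats the other at suitable densities. For $t\ge8$ there is a density at which DeepWalk wins by an unbounded factor (Corollary~\ref{cor:price}).
\end{enumerate}
Almost exact recovery is possible if and only if $d\theta^2\to\infty$ \cite{MNS}, and at these densities spectral clustering of the adjacency matrix achieves it \cite{LR}. At the node2vec threshold in (R1), $d\theta^2$ has order $(n^2/d^{t+2})^{1/t}$, a positive power of $n$. Hence the node2vec guarantee of \cite{BBD} cannot be extended to all recoverable communities when $\delta<2/(t+2)$, however strongly backtracks are suppressed.

Besides \cite{BBD}, the closest work is that of Zhang and Tang \cite{ZT}, who prove exact recovery for the spectral form of DeepWalk, and of Davison, Morgan and Ward \cite{DMW}, who prove consistency for minimizers of the skip-gram loss. Both give sufficient conditions with edge probabilities in fixed ratios. Kojaku, Radicchi, Ahn and Fortunato \cite{KRAF} replace the logarithm by its linear approximation for long windows, and conclude that node2vec reaches the detectability limit. In our setting, the threshold is set by the part that a linear approximation discards. Uninformative outliers caused by entrywise nonlinearities are known for kernel matrices \cite{FM,LCM}. Our proofs use the graph matrices of Ahn, Medarametla and Potechin \cite{AMP}, with the sparse norm bound of Jones, Potechin, Rajendran, Tulsiani and Xu \cite{JPRTX}.

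\paragraph*{Organization.} Section~\ref{sec:setup} defines the model and the algorithm, and Section~\ref{sec:results} states the results. Section~\ref{sec:paths} estimates entrywise products of path counts. Section~\ref{sec:analysis} applies these estimates to the logarithm and proves the theorems. Two moment bounds are proved in Appendix~\ref{app}.

\section{Problem Setup}\label{sec:setup}

\paragraph*{Notation.} We write $\one$ for the all-ones vector, $J=\one\one^T$, and $\circ$ for the entrywise product. Scalar functions act on matrices entrywise. For a matrix $Y$, $\|Y\|$ is the operator norm, $\|Y\|_{\max}$ is the largest absolute entry, and $\|Y\|_{\rc}$ is the largest Euclidean norm of a row or column. We write $Y_n\prec a_n$, or $Y_n=O_\prec(a_n)$, if $\PP(|Y_n|>n^\eta a_n)\to0$ for every $\eta>0$. When $Y_n$ depends on nodes or paths, this refers to the maximum over them. The letter $c$ denotes a positive constant that may change from line to line. A \emph{bounded combination} is a linear combination of $O(1)$ terms with deterministic $O(1)$ coefficients.

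\subsection{Block model with weak communities}
Let $n$ be even and let $\sigma\in\{\pm1\}^n$ satisfy $\sum_i\sigma_i=0$. The adjacency matrix $A$ has zero diagonal, and its edges are independent with probabilities
\[
p_{ij}=\rho(1+\theta\sigma_i\sigma_j),\qquad \rho=d/n .
\]
Let $d_i$ be the degree of $i$, $D=\mathrm{diag}(d_i)$ and $|A|=\sum_id_i$. Put
\[
\tA=A-\E A,\qquad \zeta=\tA\one/d,\qquad z=\sqrt d\,\zeta,\qquad \mu=d^t/n .
\]
Thus $z$ is the vector of standardized degrees. The error of a labelling $\hat\sigma\in\{\pm1\}^n$ is $\Err(\hat\sigma)=\frac12(1-|\hat\sigma^T\sigma|/n)$, the fraction of misclassified nodes up to a global flip.

\subsection{The walks and the \texorpdfstring{$M$}{M}-matrix}
The walk starts on a uniformly chosen directed edge. At each step it gives weight $\alpha$ to the node it has just left and weight $1$ to every other neighbor. This is node2vec with in-out parameter one. DeepWalk is the case $\alpha=1$, and the node2vec results of \cite{BBD} assume $\alpha=O(1/n)$.

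For $w=(w_0,\dots,w_t)$, let $\mathfrak n(w)=\#\{s:w_{s-1}=w_{s+1}\}$ count the backtracks. With $q_v=1/(d_v-1+\alpha)$ and a matrix $B$, define
\[
G_t[B]_{ij}=\sum_{w:\,w_0=i,\ w_t=j}\alpha^{\mathfrak n(w)}\prod_{s=1}^tB_{w_{s-1}w_s}\prod_{s=1}^{t-1}q_{w_s},
\qquad R=|A|\,D^{-1}G_t[A]D^{-1}.
\]
Then $R_{ij}$ is the probability of seeing $i$ and, $t$ steps later, $j$, divided by the product of the stationary probabilities. With $b$ negative samples, the $M$-matrix is
\[
M_{ij}=\log(R_{ij}/b)\ \text{ if }R_{ij}>0,\qquad M_{ij}=0\ \text{ otherwise}.
\]
This is the matrix of \cite{BBD} for the window $t_L=t_U=t$, obtained there in the limit of infinitely many walks. The following is assumed throughout.

\begin{assumption}\label{ass}
The numbers $t\ge3$, $b>1$ and $\delta\in(1/t,1)$ are fixed, and $d=n^{\delta+o(1)}$. The parameters $\alpha\in[0,1]$ and $\theta$ may depend on $n$, with $\sup_n|\theta|<1$.
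\end{assumption}

In particular $\mu\ge n^c$. We use without comment the standard bounds $\|\tA\one\|_\infty,\|\tA\sigma\|_\infty,\|\tA\|\prec\sqrt d$ and $|A|=nd(1+O_\prec(n^{-1/2}))$.

\subsection{Spectral recovery}
\begin{algo}[\cite{BBD}]\label{algo}
Let $V\in\mathbb R^{n\times2}$ contain orthonormal eigenvectors of $M$ for the two eigenvalues of largest modulus. Output the labels $\hat\sigma$ of a $(1+\varepsilon)$-approximate solution of the $2$-means problem for the rows of $V$.
\end{algo}

\section{Main results}\label{sec:results}

We first describe the spectrum of $M$ and the resulting threshold, and then compare the two algorithms.

\subsection{The recovery threshold}
Let $\cM=\{m:1\le m\le t,\ m\equiv t \bmod 2\}$. A \emph{ballot sequence} consists of $t$ steps $\pm1$ with nonnegative partial sums, and a \emph{peak} is a step $+1$ followed by a step $-1$. For $m\in\cM$ put
\[
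N_m=\sum_{\text{ballot sequences with sum }m}\alpha^{\#\text{peaks}},\qquad y_m=\frac{n}{d^{(t+m)/2}},\qquad \lambda_m=N_my_m .
\]
We have $N_t=1$, and $\alpha\le N_m\le2^t\alpha$ for $m<t$. Define
\begin{equation}\label{eq:kappa}
\kappa_n=-2\sum_{m\in\cM}\frac{g(\lambda_m)}{y_m^2},\qquad
g(\lambda)=\log(1+\lambda)-\frac{\lambda}{1+\lambda}-\frac{\lambda^2}{(1+\lambda)^2}.
\end{equation}
Since $g'(\lambda)=\lambda(\lambda-1)/(1+\lambda)^3$, for $\lambda\ge0$ we have
\begin{equation}\label{eq:g}
g(\lambda)=-\tfrac12\lambda^2+O(\lambda^3),\qquad |g(\lambda)|\le\tfrac12\lambda^2,\qquad\text{and so}\qquad|\kappa_n|\le\sum_mN_m^2<4^t .
\end{equation}
Our main estimate shows that $M$ has a third component besides the two expected ones.

\begin{thm}\label{thm:expansion}
Suppose that $\theta\to0$, and that either $\delta<2/(t+2)$ or $d\theta^2\ge n^c$ for some $c>0$. Then there is a random vector $u$ with $\|u-\one\|=\oP(\sqrt n)$ such that
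\[
\Big\|M+(\log b)\,uu^T-\theta^t\sigma\sigma^T+\frac{\kappa_n\,n}{2d^{t+1}}\,zz^T\Big\|=\oP\Big(n|\theta|^t+\frac{n^2}{d^{t+1}}\Big).
\]
\end{thm}

The algorithm keeps $u$ and whichever of $\sigma$ and $z$ has the larger coefficient in modulus. Put $\chi_n=|\theta|^td^{t+1}/n$.

\begin{thm}\label{thm:sharp}
Suppose that $\delta<2/(t+2)$.
\begin{enumerate}[(a)]
\item If $\liminf(\chi_n-|\kappa_n|/2)>0$, then $\Err(\hat\sigma)=\oP(1)$ for every fixed $\varepsilon\ge0$.
\item If $\limsup(\chi_n-|\kappa_n|/2)<0$, then for every $\eta>0$ there is $\varepsilon_0>0$ such that, with probability tending to one, every output of Algorithm~\ref{algo} with $\varepsilon\le\varepsilon_0$ has $\Err(\hat\sigma)\ge\frac12-\eta$.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:dense}
If $\delta\ge2/(t+2)$ and $d\theta^2\ge n^c$ for some $c>0$, then $\Err(\hat\sigma)=\oP(1)$ for every fixed $\varepsilon\ge0$.
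\end{thm}

Both theorems allow a constant $\theta\ne0$. So in this model DeepWalk, like node2vec, recovers communities of fixed strength for every $\delta>1/t$.

\subsection{Comparing DeepWalk and node2vec}
\begin{cor}\label{cor:price}
Suppose that $\delta<2/(t+2)$.
\begin{enumerate}[(a)]
\item If $\alpha\to0$, then $\kappa_n\to1$.
\item If $\alpha=1$ and $1/\delta$ is not an integer, then
\[
\kappa_n\to\kappa(t,\delta)=\sum_{0\le k<t-1/\delta}\left[\binom tk-\binom t{k-1}\right]^2 .
\]
This equals $1$ for $\delta<1/(t-1)$ and exceeds $1$ for $\delta>1/(t-1)$. Moreover, $\max_\delta\kappa(t,\delta)^{1/t}\to4$ as $t\to\infty$.
\item If $\alpha=1$, $t\ge5$ and $(t-1)n/d^{t-1}\to\lambda\in(0,\infty)$, then $\kappa_n\to1-2(t-1)^2g(\lambda)/\lambda^2$. For $t=5,6,7$ this limit lies in $(0,1)$ at $\lambda=4$. For $t\ge8$ it vanishes at some $\lambda\in(0,4)$.
\end{enumerate}
\end{cor}
\begin{proof}
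As $y_t=1/\mu\to0$, part (a) follows from \eqref{eq:g}. For $\alpha=1$, the ballot theorem gives $N_{t-2k}=\binom tk-\binom t{k-1}$. The corresponding summand of $\kappa_n$ tends to $N_{t-2k}^2$ if $(t-k)\delta>1$, and to $0$ if $(t-k)\delta<1$. When $2/(t+3)<\delta<2/(t+2)$, the sum includes $k=\lfloor(t-3)/2\rfloor$, for which $N_{t-2k}=2^{t-O(\log t)}$. This proves (b). In (c) only $m=t$ and $m=t-2$ survive, and $N_{t-2}=t-1$. Finally, $2g(4)/4^2=(\log5-1.44)/8$ lies between $1/49$ and $1/36$, while the limit in (c) tends to $1+(t-1)^2$ as $\lambda\downarrow0$.
\end{proof}

For example, take $t=6$ and $1/5<\delta<1/4$. Non-backtracking node2vec has its threshold at $\chi_n=1/2$, and DeepWalk at $\chi_n=13$. In the other direction, at a zero in part (c), DeepWalk succeeds for every constant $\chi_n>0$, whereas node2vec with $\alpha\to0$ fails for every constant $\chi_n<1/2$.

\begin{rem}[Origin of the degree eigenvector]
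Here is a heuristic reading of \eqref{eq:kappa}. Nodes of degrees $xd$ and $x'd$ are joined by $xx'd^m/n$ paths of length $m$ on average. The walks that reduce to one such path, once backtracks are erased, add about $\lambda_m/(xx')$ to $R_{ij}$. The degrees therefore cancel in the mean of $R_{ij}$. They do not cancel in $xx'\log(1+\lambda_m/(xx'))$, whose mixed derivative at $x=x'=1$ is $g(\lambda_m)$. Since $g$ changes sign, backtracking walks can either reinforce or cancel the effect of the paths of length $t$.
\end{rem}

\begin{rem}[Scope]
The lower bound concerns the dimension prescribed in \cite{BBD}. If $\chi_n$ is below the threshold but bounded away from zero, Theorem~\ref{thm:expansion} shows that $\sigma$ survives as the third eigenvector. We do not determine the threshold in higher dimensions, for windows with several lengths, or for embeddings trained on the skip-gram loss.
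\end{rem}

\paragraph*{Proof outline.} Put $X=R-J$ and $\psi(x)=\log(1+x)-x$, so that $M=-(\log b)J+X+\psi(X)$ when $R$ is positive. The linear term $X$ is close to $\theta^t\sigma\sigma^T$. Near the threshold, $\psi(X)$ has norm about $n/\mu$, and we need it with relative error $o(1/d)$. A Taylor expansion at zero does not suffice, because backtracks can make $X_{ij}$ large on pairs joined by a short path. We instead interpolate in the number of short paths, which is bounded. This turns $\psi(X)$ into a polynomial in weighted path counts, and Proposition~\ref{prop:product} evaluates each monomial.

\section{Path counting for entrywise products}\label{sec:paths}

In this section we assume that $|\theta|\le n^{-c_0}$ for some $c_0>0$. Put $\vartheta=|\theta|+d^{-1/2}$ and $\epsilon_m=(d^m/n)^{1/2}$. Note that
\[
y_m\epsilon_m=\mu^{-1/2},\qquad y_m=d^{-m/2}\sqrt{n/\mu},\qquad y_m\ge y_t=1/\mu .
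\]
A matrix $Y$ is \emph{negligible} if, for some $c>0$,
\[
\|Y\|\prec n\vartheta^{t-1}d^{-1/2}+n^{1-c}\Big(\vartheta^t+\frac1{\mu d}\Big).
\]
This holds in particular if $\|Y\|\prec\sqrt{n/\mu}=nd^{-t/2}$. A matrix is \emph{flat} if it equals $aJ+v\one^T+\one v'^T$ with $|a|\prec1/\mu$ and $\|v\|,\|v'\|\prec\sqrt n/(\mu\sqrt d)$. We write $Y\equiv Y'$ if $Y-Y'$ is the sum of a flat and a negligible matrix.

\subsection{Graph matrices and strands}
Fix a simple graph $\Gamma=(V,E)$ with two distinct \emph{roots} $\ri,\rj$, and a set $K\subset E$ of \emph{kept} edges. The other edges are \emph{deleted}. Let $V_K$ consist of the roots and the ends of kept edges. For a deterministic function $f$ on $\{\pm1\}^V$, define a matrix with zero diagonal by
\[
W(\Gamma,K,f)_{ij}=\rho^{|E\setminus K|}\sum_\varphi f(\sigma\circ\varphi)\prod_{e\in K}\tA_{\varphi(e)},
\]
where $\varphi$ ranges over injections $V\to[n]$ with $\varphi(\ri)=i$ and $\varphi(\rj)=j$, and $\sigma\circ\varphi=(\sigma_{\varphi(v)})_{v\in V}$. A set $S\subset V_K$ assigns \emph{levels} to vertices and edges:
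\[
\ell_S(v)=\begin{cases}0&v\in S,\\ 1/2&v\in V_K\setminus S,\\ 1&v\notin V_K,\end{cases}\qquad
\ell_S(e)=\begin{cases}0&e\in K,\ e\subset S,\\ 1/2&e\in K,\ e\not\subset S,\\ 1&e\notin K.\end{cases}
\]
For any level function put $\val(\ell)=n^{\sum_v\ell(v)}\rho^{\sum_e\ell(e)}$. The next lemma is a block-model version of the norm bound in \cite{JPRTX}. It is proved in Appendix~\ref{app}.

\begin{lem}\label{lem:norm}
Let $W=W(\Gamma,K,f)$. Then $\|W\|\prec\|f\|_\infty\max_S\val(\ell_S)$, where $S$ ranges over the subsets of $V_K$ that meet every kept path between the roots. The same bound holds for $\|W\|_{\rc}$ with $S$ ranging over the sets that contain a root, and for $\|W\|_{\max}$ with $S$ ranging over the sets that contain both roots.
\end{lem}

\begin{defn}[Strand]
A \emph{strand} is a connected simple graph with roots $\ri,\rj$, carrying the following data.
\begin{enumerate}
\item A self-avoiding path between the roots, the \emph{spine}, with length in $\cM$. Either each spine edge carries a factor $\tA_e$ (a \emph{centered} strand), or each carries a factor $A_e$ (an \emph{uncentered} strand).
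\item Finitely many \emph{side factors}, each of the form $\tA_e/d$ or $\tA_e^2/d$ for some edge $e$. Every edge off the spine carries at least one.
\end{enumerate}
Its matrix has zero diagonal. The $(i,j)$ entry is the sum, over injections $\varphi$ as above, of the product of all factors.
\end{defn}

\begin{defn}[Profile]
A strand is \emph{simple} if it is a tree with no side factor on the spine and exactly one on every other edge. For an edge $e$ off the spine, let $x_e$ be $x$ if $\ri\in e$, $x'$ if $\rj\in e$, and $1$ otherwise. The \emph{profile} $\Phi(x,x')$ of a simple strand is the product of $x_e-1$ over its factors $\tA_e/d$ and of $x_e$ over its factors $\tA_e^2/d$. Other strands have profile $0$.
\end{defn}

Fix strands with matrices $Y_1,\dots,Y_r$ and profiles $\Phi_1,\dots,\Phi_r$. List their spines, \emph{writing each uncentered spine twice}. Let the listed spines have lengths $m_1,\dots,m_{\bar r}$, and put
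\begin{equation}\label{eq:astar}
m=\min_lm_l,\qquad a_*=\min_{\emptyset\ne\mathcal A\subset[\bar r]}\ \prod_{l\in\mathcal A}y_{m_l}.
\end{equation}

\begin{prop}\label{prop:product}
Let $a$ be deterministic with $|a|\le n^{o(1)}a_*$. If $\bar r\ge2$ and all spines have length $m$, then
\[
a\,Y_1\circ\dots\circ Y_r\equiv a\,\frac{d^m}{n}\ \partial_x\partial_{x'}\big[xx'\Phi_1\cdots\Phi_r\big](1,1)\ \zeta\zeta^T .
\]
In all other cases $a\,Y_1\circ\dots\circ Y_r\equiv0$.
\end{prop}

We prove this in the next two subsections. It suffices to take $a=a_*$.

\subsection{Bounding overlapping paths}
Split the product according to which vertices of different strands have the same image. This gives $O(1)$ connected graphs $\Gamma$. Apart from powers of $d$, the factors on an edge $e$ multiply to $\tA_e^kA_e^{k'}$. Unless this is $\tA_e$ itself, it equals
\begin{equation}\label{eq:linearize}
(1+O(p_e))\,\tA_e+(1+O(p_e))\,p_e ,
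\end{equation}
where the two coefficients are polynomials in $p_e$. Choose one summand for each edge, and let $\mathfrak s$ be the total number of side factors. Then $Y_1\circ\dots\circ Y_r$ is a sum of $O(1)$ \emph{terms} $d^{-\mathfrak s}W(\Gamma,K,f)$, with
\begin{equation}\label{eq:f}
f=\prod_{uv\in E}(f_{uv}+f'_{uv}\,\theta\sigma_u\sigma_v),\qquad f_{uv}=1+O(\rho),\quad f'_{uv}=O(1).
\end{equation}
The set $K$ ranges over all sets containing the edges whose only factor is $\tA_e$ or $\tA_e/d$.

Let $\Gamma_0\subset\Gamma$ be the union of the spines. Call $\ell:V\cup E\to\{0,\frac12,1\}$ \emph{admissible} if $\ell(v)\le\ell(e)$ whenever $v\in e$, the roots have level at most $\frac12$, and so does every edge that lies on exactly one listed spine and has no side factor. Each $\ell_S$ is admissible. Put $\cV(\ell)=d^{-\mathfrak s}\val(\ell)$.

We split the weight of each vertex and edge between its first and last appearance, as is done for trace moments in \cite{HKPX}. Order the listed spines in any way. Each edge or non-root vertex of $\Gamma_0$ with level at least $\frac12$ is put in the \emph{first set} of the first spine containing it. If its level is $1$, it is also put in the \emph{last set} of the last spine containing it. Whenever a vertex belongs to one of these sets, so do the two adjacent edges of that spine. Each set is therefore a disjoint union of \emph{runs}, that is, subpaths without their endpoints. Let $\nu_l$ be the total number of runs in the two sets of spine $l$, and let $u_l$ be the number of its edges in neither set. Spine $l$ is \emph{active} if $\nu_l\ge1$.

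\begin{lem}\label{lem:charge}
For every admissible $\ell$ and every order,
\begin{equation}\label{eq:charge}
\cV(\ell)\le n^{\ell(\ri)+\ell(\rj)}\prod_{e\notin\Gamma_0}d^{\ell(e)-1}\prod_{l\ \mathrm{active}}\epsilon_{m_l}\,n^{-(\nu_l-1)/2}\,d^{-u_l/2}.
\end{equation}
If some vertex has level $0$ but no vertex of $\Gamma_0$ does, the bound improves by a factor $n^{-1/2}$.
\end{lem}
\begin{proof}
Attach the edges outside $\Gamma_0$ one at a time, keeping the graph connected. Together with its side factors and its new vertex, if any, an edge $e$ contributes at most $d^{-1}(n\rho)^{\ell(e)}$. In the situation of the last sentence of the lemma, the first vertex of level $0$ is attached by an edge of positive level, which saves $n^{-1/2}$.

On $\Gamma_0$, a run with $k$ edges contributes $(n^{k-1}\rho^k)^{1/2}=(d^k/n)^{1/2}$. An edge in both sets of one spine has level $1$ and lies on no other listed spine. It therefore has a side factor, whose $1/d$ pays for counting it twice. So an active spine contributes at most $d^{(m_l-u_l)/2}n^{-\nu_l/2}$.
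\end{proof}

We combine \eqref{eq:charge} with the following consequence of \eqref{eq:astar}:
\begin{equation}\label{eq:active}
a_*\prod_{l\in\mathcal A}\epsilon_{m_l}\le\mu^{-|\mathcal A|/2}\qquad\text{for every }\mathcal A\ne\emptyset .
\end{equation}
Call a term \emph{paired} if no kept path joins the roots and every edge of $\Gamma_0$ lies on at least two listed spines.

\begin{lem}\label{lem:cases}
\begin{enumerate}[(a)]
\item If $S\ne\emptyset$, then $a_*\cV(\ell_S)\le\sqrt{n/\mu}$.
\item If no kept path joins the roots and the term is not paired, then $a_*\cV(\ell_\emptyset)\le\sqrt{n/\mu}$.
\item For a paired term, $a_*\cV(\ell_\emptyset)\le n\mu^{-1}d^{-|K|/2}$ if all spines coincide, and $a_*\cV(\ell_\emptyset)\le n\mu^{-3/2}d^{-\min(|K|,2)/2}$ otherwise.
\item If $\bar r\ge2$ and an admissible $\ell$ vanishes at both roots, then $a_*\cV(\ell)\le y_m$.
\end{enumerate}
\end{lem}
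\begin{proof}
(a) If no spine is active, both roots have level $0$, and the bound is $a_*\le y_m\le\sqrt{n/\mu}$. Otherwise \eqref{eq:charge} and \eqref{eq:active} give $n\mu^{-1/2}$, and we must save $n^{-1/2}$. This is immediate if $S$ contains a root or misses $\Gamma_0$. In the remaining case, list first a spine through a vertex of $S$. Its first set contains both end edges but not that vertex, so it has at least two runs.

(b) Every spine has a deleted edge. List last a spine having an edge on no other listed spine. Both of its sets are nonempty, which again saves $n^{-1/2}$.

(c) In any order the first spine is active, and so is the last, since it has a deleted edge. Suppose that the spines do not all coincide. The earliest spine that differs from the first one contains a new edge, so it is active. It is not last, because that edge lies on a later spine. In this case there are three active spines. This gives the stated powers of $\mu$.

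Each kept edge outside $\Gamma_0$ saves $d^{-1/2}$ in \eqref{eq:charge}. So does each kept edge of the last spine, since it also lies on an earlier one. It remains to save $d^{-1}$ from two kept edges $e,e'\in\Gamma_0$ that lie on no common spine. Take spines $\gamma\ni e$ and $\gamma'\ni e'$. If they share no edge, list them as the last two. Both are then active and each saves $d^{-1/2}$. If they share an edge, list them first and second, and list last another spine through $e$, which saves $d^{-1/2}$. The first set of $\gamma'$ contains $e'$ but not the shared edge. That edge is either in neither set of $\gamma'$ or in a second run, so $\gamma'$ also saves at least $d^{-1/2}$.

(d) If all spines are active, \eqref{eq:active} gives $1/\mu\le y_m$. If spine $l$ is not active, apply \eqref{eq:astar} to the active spines together with $l$. This gives $y_{m_l}\le y_m$.
\end{proof}

\subsection{The leading terms}
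\begin{proof}[Proof of Proposition~\ref{prop:product}]
By Lemma~\ref{lem:norm} and Lemma~\ref{lem:cases}(a),(b), only paired terms matter. After multiplication by $a_*$, such a term has norm
\begin{equation}\label{eq:term}
\prec\|f\|_\infty\big(\sqrt{n/\mu}+a_*\cV(\ell_\emptyset)\big),
\end{equation}
and this remains true for any other choice of $f$.

We will use the following observation. Suppose that $(V_K,K)$ has exactly two components, one for each root. In the sum of $\prod_{e\in K}\tA_{\varphi(e)}$ over injections of $V_K$, allow the images of the components to overlap. The sum then factorizes as $v_iv'_j$. Since $\sum_j|\tA_{ij}|=O(d)$ with probability tending to one, the added part has absolute row and column sums $O(d^{|K|})$. In each use below the sum has a coefficient $O(\mu^{-1}d^{-|K|})$, so the added part is negligible.

\paragraph*{Case I: $|K|\ge2$.} By Lemma~\ref{lem:cases}(c), the term is negligible unless $|K|=2$ and all spines coincide. In that case
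\[
\cV(\ell_\emptyset)=d^{|E|-\mathfrak s-1}\ n^{|V|-|E|-1}\ n^{(4-|V_K|)/2}.
\]
Here $|E|-\mathfrak s\le m$, $|V|\le|E|+1$ and $|V_K|\ge4$. As $a_*d^{m-1}\le y_m^2d^{m-1}=n/(\mu d)$, the term is negligible unless all three are equalities. The first two say that all strands are simple and are glued only along their spines. The third says that $(V_K,K)$ has two components. By \eqref{eq:term} we may replace $f=1+O(|\theta|+\rho)$ by $1$. Summing over the vertices outside $V_K$ then gives
\[
a_*\,\frac{d^{m-2}}{n}\,vv'^T
\]
up to a negligible error. If both kept edges lie in one component, one of the vectors is $\one$ and the other has norm $\prec d\sqrt n$, so this matrix is flat. Otherwise $K$ consists of one edge at each root, and the matrix is $a_*(d^m/n)\zeta\zeta^T$.

For $m\ge3$, we must count the choices of one edge at each root that include all edges with a factor $\tA_e/d$. By the Leibniz rule their number is $\partial_x\partial_{x'}[xx'\Phi_1\cdots\Phi_r](1,1)$, where $xx'$ accounts for the end edges of the spine. For $m\le2$ the count is irrelevant, because $a_*(d^m/n)\|\zeta\|^2\prec y_md^{m-1}\le\sqrt{n/\mu}$.

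\paragraph*{Case II: $|K|\le1$.} We show that these terms are $\equiv0$. Suppose first that $K$ is an edge containing no root. Raising this edge and its ends to level $1$ multiplies $\cV$ by $n\rho^{1/2}\ge\sqrt n$. The new levels are admissible, with the first and last spines active. Hence $a_*\cV(\ell_\emptyset)\le\sqrt n/\mu$, which is negligible.

So let $K$ be empty or an edge at one root. Expand \eqref{eq:f} into monomials. Each is a bounded multiple of $\theta^{|H|}\prod_{v\in\partial H}\sigma_v$, where $H\subset E$ and $\partial H$ is the set of vertices of odd degree in $H$. Suppose that some $v\in\partial H$ lies outside $V_K$. Since $\sum_i\sigma_i=0$, averaging over $\varphi(v)$ replaces the monomial by a function of size $O(1/n)$, which is negligible by \eqref{eq:term}. We may thus assume $\partial H\subset V_K$.

If some root lies neither on a kept edge nor in $\partial H$, its vector in the factorization is $\one$. By Lemma~\ref{lem:cases}(c), the coefficient is $O(\mu^{-1}d^{-|K|})$. For $K=\emptyset$, parity forces $\partial H=\emptyset$ and we get a multiple of $J$. For $|K|=1$ the other vector has norm $\prec\sqrt{nd}$. Both matrices are flat.

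Otherwise a root not on a kept edge belongs to $\partial H$, and $H$ joins it to another vertex of $V_K$. So $H\cup K$ contains a path $\pi$ between the roots. Let $|\pi|$ be its length and write $m=t-2k$.

\emph{Suppose $|\pi|\ge m$.} List a shortest spine first. If there is a kept edge in $\Gamma_0$, list last another spine through it. Apply \eqref{eq:active} either to all active spines, or to all but the first. As $\epsilon_m\mu^{-1/2}=d^{-k}$, we obtain
\[
|\theta|^{|H|}a_*\cV(\ell_\emptyset)\le n\min(\mu^{-1},d^{-k})\,|\theta|^{|H|}d^{-|K|/2}\le n\min(\mu^{-1},d^{-k})\,\vartheta^m .
\]
This is at most $n\vartheta^t/\mu$ if $k=0$, and at most $n\vartheta^{t-1}d^{-1/2}$ if $k\ge1$.

\emph{Suppose $|\pi|<m$.} Lower all vertices and edges of $\pi$ to level $0$. The resulting $\ell'$ is admissible. The ratio $\cV(\ell_\emptyset)/\cV(\ell')$ is at most $d^{|\pi|}$, and at most $d^{|\pi|-1/2}$ if $\pi$ uses the kept edge. By Lemma~\ref{lem:cases}(d),
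\[
|\theta|^{|H|}a_*\cV(\ell_\emptyset)\le(d\vartheta)^{|\pi|}y_m\le(d\vartheta)^{m-1}y_m\le n\vartheta^{t-1}/d .
\]
In both cases the contribution is negligible.
\end{proof}

\section{Analysis of the spectral embedding}\label{sec:analysis}

We treat the linear term in Section~\ref{sec:linear} and the logarithm in Sections~\ref{sec:reduce} and~\ref{sec:log}. The theorems are proved in Section~\ref{sec:final}.

\subsection{The linear term}\label{sec:linear}
Here $\theta$ need not be small. Recall that $X=R-J$, and put $X^\circ=nd\,D^{-1}G_t[\tA]D^{-1}$.

\begin{lem}\label{lem:linear}
\begin{enumerate}[(a)]
\item With probability tending to one, $R_{ij}\ge\frac23(1-|\theta|^t)$ for all $i,j$.
\item We have $X=\theta^t\sigma\sigma^T+X^\circ+E_1+E_2$, where
\[
\|X^\circ\|\prec\sqrt{n/\mu},\qquad \|E_1\|_{\max}\prec\vartheta^{t-1}d^{-1/2},\qquad \|E_2\|\prec(\rho+n^{-1/2})\sqrt{n/\mu}.
\]
\end{enumerate}
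\end{lem}
\begin{proof}
(a) Let $Y$ count the walks of length $t$ from $i$ to $j$ in the graph that repeat no vertex, except for the endpoint when $i=j$. Each adds $(1+\oP(1))/\mu$ to $R_{ij}$, uniformly, and $\E Y=\mu(1+\theta^t\sigma_i\sigma_j+o(1))$. Janson's inequality \cite[Theorem 2.14]{JLR} gives $\PP(Y\le0.9\,\E Y)\le\exp(-(\E Y)^2/(200\bar\Delta))$, where $\bar\Delta$ is the expected number of ordered pairs of such walks that share an edge. If the second walk has $k\in[1,t-1]$ new edges, it has at most $k-1$ new vertices. Hence $\bar\Delta=O(\mu+\mu^2/d)$, and a union bound proves (a).

(b) Let $Q=\mathrm{diag}(q_v)$. Let $T_h[B]_{uv}$ be $(\alpha-1)^{h-1}$ times the sum of $\prod_{s=1}^hB_{w_{s-1}w_s}\prod_{s=1}^{h-1}q_{w_s}$ over the walks of length $h$ from $u$ to $v$ that stay on one edge. These matrices are symmetric for $B=A,\tA$, and $T_1[B]=B$. Writing the weight $\alpha$ of each backtrack as $1+(\alpha-1)$ and expanding gives
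\begin{equation}\label{eq:rec}
G_t=T_t+\sum_{h=1}^{t-1}T_hQG_{t-h}.
\end{equation}
For $h\ge2$, row sums show that $\|T_h[A]\|\prec d^{2-h}\le d^{1-h/2}$ and $\|T_h[A]-T_h[\tA]\|\prec\rho d^{2-h}$. Iterating \eqref{eq:rec} for $\tA$ gives $\|X^\circ\|\prec nd^{-t/2}$.

Now take $B=A$. Let $\mathbf d=D\one$, $\Pi=I-J/n$ and $\Pi'=I-\one\mathbf d^T/|A|$. Each $G_s$ is symmetric with $G_s\one=\mathbf d$. Therefore $G_s\Pi'=G_s-\mathbf d\mathbf d^T/|A|=\Pi G_s\Pi'$. Inserting this in \eqref{eq:rec} at every step gives
\[
X=|A|\sum_{h_1+\dots+h_r=t}D^{-1}(\Pi T_{h_1})Q(\Pi T_{h_2})\cdots Q(\Pi T_{h_r})\,\Pi'D^{-1}.
\]
Substitute $\Pi T_1=\rho\theta\sigma\sigma^T+\Pi(\tA-\rho(1+\theta)I)$, and split each $\Pi$ and $\Pi'$ into the identity and a rank-one matrix. Three kinds of products arise.

The products with no rank-one factor sum to $X^\circ+E_2$, by the bounds above. Those with $t$ factors $\rho\theta\sigma\sigma^T$ sum to a matrix with entries $\theta^t\sigma_i\sigma_j(1+O_\prec(d^{-1/2}))$. In each remaining product, the norm bounds of the factors multiply to $O(n\vartheta^{t-1}d^{-1/2})$. Apply Lemma~\ref{lem:deloc} to the part before the first rank-one factor, and to the transpose of the part after the last one, noting that $\mathbf d^TD^{-1}=\one^T$. Bound the part between them in operator norm. This shows that the entries are $\prec\vartheta^{t-1}d^{-1/2}$.
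\end{proof}

\subsection{Erasing backtracks}\label{sec:reduce}
In this subsection and the next, $|\theta|\le n^{-c_0}$. For $i\ne j$,
\begin{equation}\label{eq:walks}
X^\circ_{ij}=\frac n{d^t}\sum_{w:\,i\to j}\alpha^{\mathfrak n(w)}\prod_{s=1}^t\tA_{w_{s-1}w_s}\prod_{s=0}^t\omega_s(w_s),
\end{equation}
where $\omega_s(v)=d/d_v$ for $s\in\{0,t\}$, and $\omega_s(v)=dq_v$ otherwise. Each $\omega_s(v)$ equals $1/(1+\zeta_v+O(1/d))$, with a deterministic $O(1/d)$. From now on we replace it by its Taylor polynomial in $\zeta_v$. If the degree is a large enough constant, this changes $X^\circ$ by $O_\prec(n^{-t})$ in norm.

Suppose that the edges of $w$ form a tree, and let $\gamma$ be the path from $i$ to $j$ in this tree. The walk crosses the edges of $\gamma$ an odd number of times and all other edges an even number of times. So $\gamma$ has length $m=t-2k\in\cM$, and the edge product is $\tA_\gamma=\prod_{e\in\gamma}\tA_e$ times $k$ squares $\tA_e^2$. For a self-avoiding path $\gamma$ of length $m$ in the complete graph, define $h_\gamma$ by summing
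\[
N_m^{-1}\alpha^{\mathfrak n(w)}\prod_{\text{the $k$ squares}}(\tA_e^2/d)\ \prod_{s=0}^t\omega_s(w_s)
\]
over these walks. Define matrices with zero diagonal by
\[
(Z_m)_{ij}=\sum_{\gamma:\,i\to j,\ |\gamma|=m}\tA_\gamma h_\gamma,\qquad (Z_m^+)_{ij}=\sum_{\gamma:\,i\to j,\ |\gamma|=m}A_\gamma h_\gamma .
\]
If $\alpha=0$, the lengths $m<t$ are omitted.

\begin{lem}\label{lem:reduce}
\begin{enumerate}[(a)]
\item The off-diagonal part of $X^\circ$ is $\sum_m\lambda_mZ_m+E_3$, with $\|E_3\|_{\rc}\prec(n^{-1/2}+d^{-3/2})\sqrt{n/\mu}$.
\item $\|Z_m\|_{\max}\prec1+\epsilon_m$.
\item Let $Y_1,\dots,Y_r$ be chosen among the $Z_m$ and $Z_m^+$. Let $|a|\le n^{o(1)}a_*$, with $a_*$ as in \eqref{eq:astar} and each $Z^+_m$ listed twice. Then $aY_1\circ\dots\circ Y_r\equiv a(r-1)^2(d^m/n)\zeta\zeta^T$ if all lengths equal $m$, and the product is $\equiv0$ otherwise.
\end{enumerate}
\end{lem}
\begin{proof}
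(a) The walks whose edges form a tree give exactly $\sum_m\lambda_mZ_m$. For the other walks, expand each $\zeta_v=\sum_u\tA_{vu}/d$ and apply \eqref{eq:linearize}. We obtain a bounded combination of matrices $nd^{-t-\mathfrak s}W(\Gamma,K,f)$. Here $f$ is bounded, and $\Gamma$ is connected, contains a cycle and carries $t+\mathfrak s$ factors $\tA_e$. A deleted edge carries at least two of them, so $\sum_e\ell_S(e)\le(t+\mathfrak s)/2$. Let $S$ contain a root, and take a spanning tree rooted there. Comparing each vertex with the edge to its parent gives $\val(\ell_S)\le d^{\sum_e\ell_S(e)}$. If the cycle has an edge of positive level, choose the tree to avoid it, which saves $n^{-1/2}$. Otherwise three edges have level $0$, which saves $d^{-3/2}$. Now apply Lemma~\ref{lem:norm}.

(b) A walk on a tree with $m<t$ has a backtrack, so $\alpha^{\mathfrak n(w)}\le N_m$. Hence $Z_m$ is a bounded combination of centered strands, and $Z_m^+$ is the same combination of uncentered ones. Apply Lemma~\ref{lem:norm} and \eqref{eq:charge}, with both roots at level $0$.

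(c) We compute the total profile of this combination. A strand is simple when $w$ crosses its spine edges once and its other edges twice, and every factor $\zeta_v$ adds a new leaf. Such a walk reaches a new vertex at each step away from $\ri$. So these walk patterns correspond to the ballot sequences with sum $m$, and their backtracks to peaks. Their weights $\alpha^{\mathfrak n(w)}/N_m$ sum to $1$.

In the profile, $\zeta_v$ becomes $x-1$ at $\ri$, $x'-1$ at $\rj$, and $0$ elsewhere. Each visit to $\ri$ thus gives $1/x$, while each edge off the spine at $\ri$ gives $x$. There is one more visit than there are such edges, and the same holds at $\rj$. Therefore the total profile and its derivatives of order at most two at $(1,1)$ agree with those of $1/(xx')$ up to $O(1/d)$. Since $\partial_x\partial_{x'}(xx')^{1-r}=(r-1)^2$ at $(1,1)$, Proposition~\ref{prop:product} gives (c). The error $O(1/d)$ is negligible because $a_*d^m/n\le1/\mu$ when $\bar r\ge2$.
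\end{proof}

The next lemma describes the lengths for which $\lambda_m$ is not small.

\begin{lem}\label{lem:short}
Suppose that $\lambda_m\ge n^{-o(1)}$. Let $P^{(m)}_{ij}$ be the number of self-avoiding paths of length $m$ from $i$ to $j$ in the graph. There is a constant $r_0\ge1$ such that $\max_{i\ne j}P^{(m)}_{ij}\le r_0$ with probability tending to one. Moreover, for $i\ne j$,
\[
(Z_m^+)_{ij}=P^{(m)}_{ij}\big(1+O_\prec(d^{-1/2})\big),\qquad
(Z_m^+-Z_m)_{ij}=\frac{d^m}n\big(1+\theta^m\sigma_i\sigma_j+O_\prec(d^{-1/2})\big).
\]
\end{lem}
\begin{proof}
The hypothesis gives $d^m/n=1/(\mu y_m^2)\le n^{-c}$ and $\rho\le n^{o(1)}/d$. If $P_{ij}^{(m)}>(sm)^m$, we can greedily choose $s$ paths, each with an edge not on the earlier ones. Each has fewer new vertices than new edges. So this event has probability $O((d^m/n)^s)$, which is at most $n^{-3}$ for a large constant $s$.

Next, $h_\gamma=1+O_\prec(d^{-1/2})$. Indeed, $\omega_s(v)$ and $\sum_u\tA_{vu}^2/d$ are both $1+O_\prec(d^{-1/2})$. Summing over one leaf at a time, each ballot pattern contributes its weight times $1+O_\prec(d^{-1/2})$. Every other pattern has fewer than $k$ edges off the spine and contributes $O_\prec(1/d)$. This proves the first formula.

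For the second, write
\[
A_\gamma-\tA_\gamma=\sum_{\emptyset\ne F\subset\gamma}(-1)^{|F|+1}\prod_{e\in F}p_e\prod_{e\in\gamma\setminus F}A_e .
\]
Fix the positions of $F$ and sum the nonnegative products over $\gamma$. Allowing repeated vertices adds $O_\prec(d^{m-1}/n)$: bound one $p_e$ by $2\rho$ and grow the walk from both ends. The unrestricted sum is an entry of a product of $m$ matrices, each equal to $A$ or $\rho(J+\theta\sigma\sigma^T)$, with the latter occurring at least once. Both matrices have row sums $O(d)$, and map $\one$ to $d\one$ and $\sigma$ to $d\theta\sigma$ up to entrywise errors $\prec\sqrt d$. So the entry is $(d^m/n)(1+\theta^m\sigma_i\sigma_j+O_\prec(d^{-1/2}))$. Inserting $h_\gamma$ preserves this estimate, and the signs $(-1)^{|F|+1}$ sum to $1$.
\end{proof}

\subsection{The logarithm}\label{sec:log}
Extend $\psi(x)=\log(1+x)-x$ from $[-\frac12,\infty)$ to $\mathbb R$ with $|\psi''|\le4$. Then $|\psi(x)-\psi(x')|\le4(|x|+|x'|)|x-x'|$. Bounding the operator norm by absolute row and column sums and using Cauchy--Schwarz gives
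\begin{equation}\label{eq:lip}
\|\psi(Y)-\psi(Y')\|\le4\big(\|Y\|_{\rc}+\|Y'\|_{\rc}\big)\|Y-Y'\|_{\rc}.
\end{equation}

\begin{prop}\label{prop:psi}
Suppose that $|\theta|\le n^{-c_0}$ and that $\log\alpha/\log n$ converges in $[-\infty,0]$. Then $\psi(X)\equiv-\frac{\kappa_n}{2\mu}\zeta\zeta^T$.
\end{prop}
\begin{proof}
By Lemma~\ref{lem:linear}, with probability tending to one, $|\psi(X_{ii})|\le|X_{ii}|\le|\theta|^t+\|X-\theta^t\sigma\sigma^T\|$. So the diagonal is negligible, and we set all diagonals to zero.

Call $m\in\cM$ \emph{long}, \emph{critical} or \emph{short} according as $\lim\log\lambda_m/\log n$ is negative, zero or positive. The length $t$ is long. Let $m_0$ be the largest length that is not long. Since $\lambda_m$ has order $\alpha y_m$ for $m<t$, every $m<m_0$ is short and has $y_m\ge dn^{-o(1)}$. Let $Z=Z_{m_0}$ if $m_0$ is critical, and $Z=Z^+_{m_0}$ if it is short. If all lengths are long, omit everything below that involves $m_0$.

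\paragraph*{Step 1: Uncentering the short paths.} Define, off the diagonal,
\[
C=\sum_{m\text{ short}}\lambda_m\frac{d^m}n,\qquad \Xi=\sum_{m\text{ long}}\lambda_mZ_m-CJ,\qquad X'=\Xi+\lambda_{m_0}Z+\sum_{m<m_0}\lambda_mZ_m^+ .
\]
For a short length $m=t-2k$ we have $\lambda_md^m/n=N_md^{-k}=N_m^2/(\mu\lambda_m)$. This is both $O(1/d)$ and $O(n^{-c}/\mu)$, and hence it is $O(n^{-c}(\mu d)^{-1/2})$. Lemmas~\ref{lem:linear}, \ref{lem:reduce}(a) and~\ref{lem:short} now give
\[
\|X\|_{\rc}\prec\sqrt n\,\vartheta^t+\sqrt{n/\mu},\qquad
\|X-X'\|_{\rc}\prec\sqrt n\,\vartheta^t+\big(\rho+n^{-1/2}+n^{-c}/d\big)\sqrt{n/\mu}.
\]
As $(\rho+n^{-1/2})\sqrt{n/\mu}=d^{1-t/2}+\mu^{-1/2}\le2$, \eqref{eq:lip} shows that $\psi(X)-\psi(X')$ is negligible.

By Lemma~\ref{lem:reduce}(b), $\|\Xi\|_{\max}\prec n^{-c}$. By Lemma~\ref{lem:short}, each $Z_{ij}$ is within $O_\prec(n^{-c})$ of one of $0,1,\dots,r_0$. If $m_0$ is short, the entries near $0$ are exactly $0$. Put
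\[
F(\xi,s)=\log(1+\xi+\lambda_{m_0}s)-\xi-\lambda_{m_0}s\,\mathbf 1\{m_0\text{ is critical}\}.
\]
The matrices $\psi(X')$ and $F(\Xi,Z)-\sum_{m\text{ short}}\lambda_mZ_m^+$ agree except on pairs joined by a path of some length $m\in\cM$ with $m<m_0$. There they differ by $O(\log n)$. Each row has $O(d^m)$ such pairs, and $d^m=n/(\mu y_m^2)\prec n/(\mu d^2)$, so the difference is negligible. For short $m$, Lemma~\ref{lem:reduce}(c) with $r=1$ and $a_*=y_m$ gives $\lambda_mZ_m^+\equiv0$. Hence $\psi(X)\equiv F(\Xi,Z)$.

\paragraph*{Step 2: Interpolation.} Fix a large $L$, and let $F_l(s)=\partial_\xi^lF(0,s)/l!$ for $0\le l\le L$. Let $\hat F_l$ be the Hermite interpolation polynomial that matches $F_l$ and its first $L$ derivatives at $1,\dots,r_0$ and matches the value at $0$. If $m_0$ is critical, match the first $L$ derivatives at $0$ as well. Put $\hat F(\xi,s)=\sum_l\xi^l\hat F_l(s)$. Near each point where derivatives are matched, all partial derivatives of $F$ of bounded order are at most $n^{o(1)}$ in modulus. So $\hat F$ has bounded degree and coefficients at most $n^{o(1)}$ in modulus, and
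\[
\|F(\Xi,Z)-\hat F(\Xi,Z)\|_{\max}\prec n^{-cL}
\]
with $c$ independent of $L$. This error is negligible for large $L$.

\paragraph*{Step 3: Summing the monomials.} Expand $\hat F(\Xi,Z)$ in $C$, $Z$ and the long $Z_m$. As $\hat F_0(0)=\hat F_1(0)=0$, the constant part is $O(C^2)(J-I)\equiv0$. For long $m$ we have $\lambda_m=O(\min(1,y_m))$, and also $y_{m_0}\ge n^{-o(1)}$. So Lemma~\ref{lem:reduce}(c) applies to every other monomial. Only those with $r\ge2$ factors of one length $m$ can contribute. If such a monomial contains $C$, or has three or more long factors, its coefficient is $O(n^{-c}y_m^2)$ and its contribution is negligible.

Two kinds of monomials remain. Since $\hat F_2(0)=-\frac12$, each long length contributes $-\frac12\lambda_m^2(d^m/n)\zeta\zeta^T$. The polynomial $\hat F_0(s)=\sum_rf_rs^r$, evaluated at $Z$, contributes $(d^{m_0}/n)\zeta\zeta^T$ times
\[
\sum_r(r-1)^2f_r=F_0''(1)-F_0'(1)+F_0(1)=g(\lambda_{m_0}).
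\]
By \eqref{eq:g} and the bound $y_m\ge dn^{-o(1)}$ for $m<m_0$, the total coefficient of $\zeta\zeta^T$ is
\[
\sum_{m\in\cM}g(\lambda_m)\frac{d^m}n+O(n^{-c}/\mu)=-\frac{\kappa_n}{2\mu}+O(n^{-c}/\mu).\qedhere
\]
\end{proof}

\subsection{The classification error}\label{sec:final}
Fix $c_0>0$ with $tc_0<\frac12\min(\delta,t\delta-1)$. It suffices to prove the theorems along a further subsequence of any subsequence. We may therefore assume that $\log\alpha/\log n$ converges, and that either $|\theta|\le n^{-c_0}$ for all $n$ or $|\theta|>n^{-c_0}$ for all $n$.

In the second case, let
\[
M_0=\log\big((J+\theta^t\sigma\sigma^T)/b\big)=\big(\tfrac12\log(1-\theta^{2t})-\log b\big)J+\operatorname{artanh}(\theta^t)\,\sigma\sigma^T .
\]
The logarithm is Lipschitz away from zero, so Lemma~\ref{lem:linear} gives
\begin{equation}\label{eq:strong}
\|M-M_0\|_{\mathrm F}\prec n(\mu^{-1/2}+d^{-1/2}),\qquad\text{and hence}\qquad\|M-M_0\|=\oP(n|\theta|^t).
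\end{equation}
Also $\chi_n\to\infty$ in this case.

\begin{proof}[Proof of Theorem~\ref{thm:expansion}]
If $|\theta|>n^{-c_0}$, the claim follows from \eqref{eq:strong} with $u$ a multiple of $\one$. Otherwise, Lemma~\ref{lem:linear} and Proposition~\ref{prop:psi} give, after symmetrizing,
\[
M=-b'J+v\one^T+\one v^T+\theta^t\sigma\sigma^T-\frac{\kappa_n}{2\mu d}zz^T+E .
\]
Here $E$ is negligible, $b'=\log b+\oP(1)$ and $\|v\|^2\prec n/(\mu^2d)$. With $u=(b'/\log b)^{1/2}(\one-v/b')$, the first three terms equal $-(\log b)uu^T+vv^T/b'$, and $vv^T$ is negligible. Finally, let $\bar\theta=\max(|\theta|,(\mu d)^{-1/t})$. Either hypothesis of the theorem gives $d^{-1/2}\le n^{-c}\bar\theta$. So a negligible matrix has norm $\oP(n\bar\theta^t)$, as required.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:sharp} and~\ref{thm:dense}]
\emph{Step 1: The eigenvectors.} Any two degrees share at most one edge, and the $z_i$ have bounded fourth moments. By the central limit theorem and Chebyshev's inequality, the empirical law of $(\sigma_i,z_i)$ converges in probability, in the quadratic Wasserstein distance, to the law of a uniform sign and an independent standard Gaussian. In particular $\one,\sigma,z$ are asymptotically orthonormal after division by $\sqrt n$.

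Under the hypotheses of Theorem~\ref{thm:dense} we have $\chi_n\to\infty$. So in all cases the gap between $n|\theta|^t$ and $|\kappa_n|n/(2\mu d)$ is at least $c\Lambda$, where $\Lambda=n|\theta|^t+n/(\mu d)$. Suppose that $|\theta|\le n^{-c_0}$, so that $\Lambda=o(n)$. Applying Gram--Schmidt to $u,\sigma,z$, in this order, changes the approximation in Theorem~\ref{thm:expansion} by $\oP(\Lambda)$. Weyl's inequality and the Davis--Kahan theorem \cite{DK} then give an orthogonal matrix $O$ with
\[
\big\|VO-n^{-1/2}(\one,\,\xi)\big\|_{\mathrm F}=\oP(1),
\]
where $\xi=z$ in Theorem~\ref{thm:sharp}(b) and $\xi=\sigma$ otherwise. If $|\theta|>n^{-c_0}$, the same holds with $\xi=\sigma$ by \eqref{eq:strong}.

\emph{Step 2: Clustering.} For a labelling $s$, let $\Pi_s$ be the orthogonal projection onto the vectors that are constant on its classes. The $2$-means cost of $s$, with optimal centers, is
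\[
\|(I-\Pi_s)V\|_{\mathrm F}^2=\tfrac1n\|(I-\Pi_s)\xi\|^2+\oP(1),
\]
uniformly in $s$. If $\xi=\sigma$, the optimal cost is $\oP(1)$, so $\|(I-\Pi_{\hat\sigma})\sigma\|^2=\oP(n)$. A class with $n_+$ and $n_-$ nodes from the two communities contributes at least $2\min(n_+,n_-)$ to this quantity. Hence $\Err(\hat\sigma)=\oP(1)$.

Now let $\xi=z$. The labelling $\operatorname{sign}(z)$ has cost $1-2/\pi+\oP(1)$. The optimal two-point quantizer of a standard Gaussian $\mathcal Z$ is unique, because its density is log-concave \cite[Section 5]{GrL}. That is, a $\{\pm1\}$-valued variable $\mathcal S$ with $\E\operatorname{Var}(\mathcal Z\mid\mathcal S)\le1-2/\pi$ equals $\operatorname{sign}(\mathcal Z)$ almost surely, up to a global flip. Such an $\mathcal S$ is uncorrelated with any uniform sign independent of $\mathcal Z$.

By compactness, for each $\eta>0$ there is therefore $\varepsilon_0>0$ with the following property. If the law of $(\Sigma,\mathcal Z)$ is within Wasserstein distance $\varepsilon_0$ of the limit in Step 1, and $\E\operatorname{Var}(\mathcal Z\mid\mathcal S)\le1-2/\pi+\varepsilon_0$, then $|\E\,\Sigma\mathcal S|\le2\eta$. For $\varepsilon\le\varepsilon_0$ this applies, with probability tending to one, to the empirical law of $(\sigma_i,z_i,\hat\sigma_i)$. It gives $\Err(\hat\sigma)\ge\frac12-\eta$.
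\end{proof}

\appendix
\section{Moment bounds}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
Color each node of $[n]$ independently with a uniform element of $V$. An injection $\varphi$ sends every $v$ to a node of color $v$ with probability $|V|^{-|V|}$. By Minkowski's inequality, it suffices to bound the moments when each $\varphi(v)$ is restricted to a set $U_v$, uniformly over disjoint sets $U_v$. Splitting these sets by community, we may take $f$ constant. The vertices outside $V_K$ and the deleted edges then give a scalar factor of at most $n^{|V\setminus V_K|}\rho^{|E\setminus K|}$. So assume $V=V_K$, $E=K$ and $f=1$.

Expand $\E\operatorname{tr}(WW^T)^r$ as a sum over maps $\varphi_1,\dots,\varphi_{2r}$, where cyclically consecutive maps agree alternately at $\rj$ and at $\ri$. There are $O(1)$ patterns of coincidences. For one pattern, let $2rx_v$ and $2rx_e$ be the numbers of distinct images of $v$ and $e$. The expectation vanishes unless every image edge occurs at least twice. So we may assume that all these $x$'s are at most $\frac12$. Also $x_v\le x_e$ for $v\in e$. The pattern contributes
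\[
O\Big(\big(n^{\sum_vx_v}\rho^{\sum_ex_e}\big)^{2r}\Big).
\]
Put $s_v=1-2x_v$ and $s_e=1-2x_e$, so that $0\le s_e\le s_v\le1$ for $v\in e$. For a path $\pi$, let $s(\pi)=\sum_{v\in\pi}s_v-\sum_{e\in\pi}s_e$. If $\pi$ joins the roots, the union of its images is connected, so it has at most one more vertex than edges. This gives $s(\pi)\ge1-1/r$.

For $v$ in the component of $\ri$, let $b_v$ be the minimum of $s(\pi)$ over paths from $\ri$ to $v$. For other $v$, let $b_v=s_v$. Put $I_v=[b_v-s_v,b_v]$. For an edge $e=uv$ we have $b_v\le b_u+s_v-s_e$, and likewise with $u$ and $v$ exchanged. Hence $I_u\cap I_v$ is nonempty and has length at least $s_e$. The intervals along any path between the roots therefore cover $[0,1-1/r]$.

Take $\tau$ uniform on $[0,1]$. Let $S=\{v:\tau\in I_v+\mathbb Z\}$, and add $\ri$ to $S$ if $\tau>1-1/r$. Then $S$ meets every path between the roots, $\E\sum_v\ell_S(v)\ge\sum_vx_v-1/r$, and $\E\,\ell_S(e)\le x_e$. Consequently
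\[
n^{\sum_vx_v}\rho^{\sum_ex_e}\le n^{1/r}\exp\big(\E\log\val(\ell_S)\big)\le n^{1/r}\max_S\val(\ell_S).
\]
Markov's inequality, with $r$ large, proves the bound on $\|W\|$.

For a row, expand $\E(\sum_jW_{ij}^2)^r$ instead, and for an entry expand $\E W_{ij}^{2r}$. A root with a prescribed image costs no factor $n$, so we set $x_v=0$ there. The choice $I_v=[0,s_v]$ for all $v$ then gives a set $S$ containing that root, and the same inequality holds. Columns are treated like rows. A union bound completes the proof.
\end{proof}

For powers of $\tA$ alone, the following estimate goes back to \cite{EKYY}.

\begin{lem}\label{lem:deloc}
Let $U$ be a product of a bounded number of the matrices $\tA/\sqrt d$, $dD^{-1}$, $dQ$ and $d^{h-2}T_h[A]$ with $2\le h\le t$. Then $\|U\one\|_\infty\prec1$ and $\|U\sigma\|_\infty\prec1$.
\end{lem}
\begin{proof}
Replace each $d/d_v$ and $dq_v$ by a Taylor polynomial in $\zeta_v$, of a constant degree so large that the total error is $\prec1$. An entry of $U\one$ or $U\sigma$ is then a bounded combination of sums over maps from a rooted tree to $[n]$, with the root fixed. Each edge of the tree carries $A_e/d$, $\tA_e/d$ or $\tA_e/\sqrt d$, and one vertex may carry a sign. In the $2r$-th moment, the union of the images is connected, so it has at most as many free vertices as edges. The expected product of the factors on each of these edges is either $0$ or $O(\rho/d)=O(1/n)$. So every even moment is $O(1)$, and the claim follows from Markov's inequality and a union bound.
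\end{proof}

\end{document}
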